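# Surplus Extraction in Undominated Strategies and the Price of Knightian Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller auctions one good to bidders whose private values in $[0,1]$ follow an ambiguous joint distribution and whose attitudes towards ambiguity she does not know. Koçyiğit, Iyengar, Kuhn and Wiesemann (2020) protect her by imposing Knightian incentive compatibility. We determine how much this protection can cost. As in their model, each bidder observes only his own value, but we assume of his behavior only that he avoids dominated messages. For values on a grid of $n$ points, we prove a surplus extraction theorem that requires neither a common prior nor an equilibrium. If an ex-post individually rational Bayesian mechanism misses the full surplus by $\delta$, then an explicit finite mechanism misses it by $O((\delta\log^2 n)^{1/4})$ under all undominated strategies, provided that the number of bidders is fixed and near-ties are rare. As a consequence, there are moment ambiguity sets, defined by indicator functions, for which the optimal Knightian revenue is arbitrarily close to any given $z\in(0,1)$, while a finite mechanism guarantees almost $z(1+\log(1/z))$. No ambiguity set admits a larger improvement. If the moment functions are continuous and a Slater condition holds, on the other hand, then a highest-bidder-lottery earns at least half of what any finite mechanism guarantees.

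*Key words:* auction, distributionally robust optimization, Knightian preferences, undominated strategies, surplus extraction

## 1. Introduction

When Ellsberg (1961) asked his colleagues to bet on urns of unknown composition, they did not agree. Many shunned the ambiguous bets, while others treated them like any other gamble. A seller whose knowledge of the demand is ambiguous therefore faces two difficulties. She does not know the distribution of the bidders' values, and she does not know how the bidders respond to not knowing it either.

Without ambiguity, the seller's problem is well understood. Myerson (1981) solves it for independent values, and Crémer and McLean (1988) show that correlation typically allows her to extract the full surplus through side bets. Fu et al. (2018) show that even under ex-post individual rationality, Bayesian mechanisms can earn arbitrarily many times more than dominant strategy mechanisms. The last two results require the bidders to maximize expected utility under the seller's prior.

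Koçyiğit et al. (2020) address both difficulties at once. Following Lopomo et al. (2014), they require truthful bidding to be optimal under every distribution in an ambiguity set, and they show that maxmin, Hurwicz and Bayesian bidders then all have reason to be truthful. For moment ambiguity sets, this Knightian requirement reduces to ex-post incentive compatibility. When only the means and the range of the values are known, they compute the best *highest-bidder-lottery* and prove that it earns half of the Knightian optimum. Che (2019) and Suzdaltsev (2020) identify optimal mechanisms within further classes for the same information. Bachrach et al. (2026) show that second price auctions, possibly with random reserves, are optimal when an expected order statistic is known.

The Knightian formulation discards every mechanism that lacks a Knightian Nash equilibrium, because the bids in such a mechanism cannot be predicted. The seller, however, only needs to predict her revenue. In this paper, we admit all finite mechanisms and evaluate each one under the worst distribution and the worst profile of undominated strategies. This criterion also protects her against all of the attitudes above. Our contributions are as follows.

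1. For values on a grid, we construct a finite mechanism in which every message that misreports the bidder's value is strictly dominated. If near-ties are rare, it extracts almost the full surplus whenever an ex-post individually rational Bayesian mechanism does so with an error that is small relative to $1/\log^2 n$, where $n$ is the size of the grid. We prove a converse, and we show that the proviso on near-ties cannot be dropped.

2. We determine the largest possible price of the Knightian formulation. For values in $[0,1]$, a Knightian optimum of $z$ can be improved to at most $z(1+\log(1/z))$, and contamination ambiguity sets approach this bound for every $z\in(0,1)$ and any number $I\ge2$ of bidders. These sets belong to the moment class of Koçyiğit et al. (2020). Almost full extraction occurs whenever the nominal distribution arises from a bounded density through a fine discretization and a suitable random thinning.

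3. For continuous moment functions satisfying a Slater condition, we prove that highest-bidder-lotteries remain a 2-approximation against all finite mechanisms.

Implementation in undominated strategies is studied by Börgers (1991) and Jackson (1992). The latter shows that it becomes almost vacuous unless mechanisms are bounded, which is why we insist on finite message sets. Yamashita (2015) bounds the attainable guarantee and shows that second price auctions are optimal under conditions on the prior. Chung and Ely (2007) justify dominant strategy auctions against unknown beliefs under a regularity condition. In the opposite direction, Li and Dworczak (2021) and Mukherjee et al. (2024) exhibit mechanisms without dominant strategies that outperform their strategy-proof counterparts. We are not aware of an earlier unbounded separation of this kind for the revenue from a single good. Lopomo et al. (2018) characterize surplus extraction when each type's beliefs lie in a given set and show that it fails once these sets are large. Our mechanism places no restriction on beliefs.

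Closest to our examples is Example 2 of Fu et al. (2018), from which we take the idea that interleaved conditional supports make misreports detectable. Their bidder is truthful because he expects a lie to be detected. Our task is to make lying dominated even for a bidder who is convinced of the opposite.

Section 2 sets up the model, and Section 3 presents the mechanism. Sections 4 and 5 treat contamination and continuous moment ambiguity sets, respectively, and Section 6 concludes. The longer proofs appear in the appendix.

**Notation.** Random variables carry tildes. The largest and second largest components of $\boldsymbol v$ are $v_{(1)}$ and $v_{(2)}$, and $\boldsymbol v_{-i}$ omits component $i$. We write $\delta_{\boldsymbol v}$ for a point mass, $1[\cdot]$ for an indicator and $t^+=\max\{t,0\}$. Logarithms are natural.

## 2. Problem Formulation and Preliminaries

There are $I\ge2$ bidders with values $\tilde{\boldsymbol v}\in[0,1]^I$, whose distribution lies in an ambiguity set $\mathcal P$. A mechanism consists of message sets $\mathcal B_i$, an allocation rule $\boldsymbol q\ge\boldsymbol0$ with $\sum_iq_i\le1$ and a payment rule $\boldsymbol m$, both bounded and measurable. The ex-post utility of bidder $i$ is $u_i(b_i;v_i,\boldsymbol b_{-i})=q_i(\boldsymbol b)v_i-m_i(\boldsymbol b)$. We denote the expected full surplus by $S(\mathbb P)=\mathbb E_{\mathbb P}[\tilde v_{(1)}]$ and set $z^{\rm S}(\mathcal P)=\inf_{\mathbb P\in\mathcal P}S(\mathbb P)$.

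### 2.1. Knightian Mechanisms

A direct mechanism has $\mathcal B_i=[0,1]$. It is *Knightian feasible* if, for all $i$, $w\in[0,1]$ and $\mathbb P\in\mathcal P$, we have $\mathbb P$-almost surely
$$\mathbb E_{\mathbb P}[u_i(\tilde v_i;\tilde v_i,\tilde{\boldsymbol v}_{-i})\mid\tilde v_i]\ \ge\ \max\big\{0,\ \mathbb E_{\mathbb P}[u_i(w;\tilde v_i,\tilde{\boldsymbol v}_{-i})\mid\tilde v_i]\big\}.$$
Let $z^{\rm K}(\mathcal P)\in[0,1]$ be the supremum of the worst-case expected revenue over these mechanisms. This is the optimal value of problem $(\mathcal{MDP})$ of Koçyiğit et al. (2020).

We call a direct mechanism *ex-post feasible* if the same inequalities hold in every scenario. By Myerson (1981), this is the case if and only if each $q_i$ is non-decreasing in $v_i$ and
$$m_i(\boldsymbol v)=q_i(\boldsymbol v)v_i-\int_0^{v_i}q_i(t,\boldsymbol v_{-i})\,\mathrm dt-u_i(0;0,\boldsymbol v_{-i})\quad\text{with}\quad u_i(0;0,\boldsymbol v_{-i})\ge0.\tag{1}$$
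The mechanism is *normalized* if the last term vanishes. Normalizing never lowers a payment, and it makes $m_i$ a non-decreasing function of $v_i$ with values in $[0,1]$. We write $z^{\rm E}(\mathbb P)$ for the supremum of the expected revenue under $\mathbb P$ over ex-post feasible mechanisms.

### 2.2. Guarantees in Undominated Strategies

A *finite mechanism* has finite message sets, and each $\mathcal B_i$ contains an *exit message* that results in $q_i=m_i=0$.

DEFINITION 1 (DOMINANCE). A message $b_i'$ *covers* $b_i$ at the value $v_i$ if $u_i(b_i';v_i,\boldsymbol b_{-i})\ge u_i(b_i;v_i,\boldsymbol b_{-i})$ for all $\boldsymbol b_{-i}$. It *dominates* $b_i$ if, in addition, one of these inequalities is strict, and it *strictly dominates* $b_i$ if all of them are. A message is *safe* at $v_i$ if it covers the exit message.

Let $\mathcal U_i(v_i)$ be the set of undominated messages at $v_i$. By finiteness, every message is covered at $v_i$ by a member of $\mathcal U_i(v_i)$. In particular, $\mathcal U_i(v_i)$ contains a safe message. All of these relations are determined by finitely many affine inequalities in $v_i$. They are thus constant on the pieces of a finite partition of $[0,1]$ into points and intervals, and all selections below can be made measurably.

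DEFINITION 2 (GUARANTEE). An *undominated strategy* is a measurable map $\beta_i:[0,1]\to\mathcal B_i$ with $\beta_i(v_i)\in\mathcal U_i(v_i)$ for all $v_i$. The *guarantee* of a finite mechanism is the infimum of $\mathbb E_{\mathbb P}[\sum_im_i(\boldsymbol\beta(\tilde{\boldsymbol v}))]$ over all $\mathbb P\in\mathcal P$ and all profiles $\boldsymbol\beta$ of undominated strategies. Its supremum over all finite mechanisms is $z^{\rm U}(\mathcal P)$.

As the bidders may all send safe messages, we have $z^{\rm U}(\mathcal P)\le z^{\rm S}(\mathcal P)$.

Our lower bounds on $z^{\rm U}$ use only that the bidders avoid *strictly* dominated messages. This is true of maxmin, Hurwicz and Bayesian bidders, and of Knightian bidders who make maximal choices, whatever they believe about their rivals. Attitudes that are random and independent of the values are handled by conditioning on them. It is essential, however, that a bidder has no information about his rivals' values beyond his own value, as in Koçyiğit et al. (2020).

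## 3. Surplus Extraction in Undominated Strategies

Throughout this section, $\mathbb P$ is a distribution on $\mathcal G^I$, where $\mathcal G=\{0,\frac1n,\dots,\frac{n-1}n\}$ and $n\ge2$. Let $\boldsymbol a$ be any allocation rule on $\mathcal G^I$, not necessarily monotone.

DEFINITION 3 (LEAKAGE). The *leakage* of $\boldsymbol a$ under $\mathbb P$ is $\Lambda(\boldsymbol a,\mathbb P)=\ell+\sum_ir_i$, where
$$\ell=\mathbb E_{\mathbb P}\Big[\tilde v_{(1)}-\sum_ia_i(\tilde{\boldsymbol v})\tilde v_i\Big],\qquad r_i=\max_{f:\mathcal G\to\mathcal G}\mathbb E_{\mathbb P}\big[(\tilde v_i-f(\tilde v_i))\,a_i(f(\tilde v_i),\tilde{\boldsymbol v}_{-i})\big].$$

Here, $\ell$ is the welfare lost by $\boldsymbol a$, and $r_i$ is what bidder $i$ could gain by misreporting if winners paid their bids. Since $f(t)$ can be replaced with $\min\{f(t),t\}$, the value of $r_i$ is unchanged if we replace $\tilde v_i-f(\tilde v_i)$ with its positive part.

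THEOREM 1. *For every allocation rule $\boldsymbol a$ on $\mathcal G^I$ and every $\epsilon\in(0,\frac12)$, there is a finite mechanism with the following properties.*

*(i) At each value in $\mathcal G$, every message that is not strictly dominated is safe.*

*(ii) The revenue is at least $-\epsilon$ at every message profile.*

*(iii) For every distribution $\mathbb P$ on $\mathcal G^I$ and all strategies that avoid strictly dominated messages, the expected revenue is at least*
$$S(\mathbb P)-\mathbb P(\tilde v_{(1)}-\tilde v_{(2)}<\epsilon)-4\epsilon-\frac{900\,I^5\log^2n}{\epsilon^3}\,\Lambda(\boldsymbol a,\mathbb P).\tag{2}$$

Property (i) is ex-post individual rationality. Unlike the side bets of Crémer and McLean (1988), the mechanism thus never leaves a bidder with a value in $\mathcal G$ with negative ex-post utility.

COROLLARY 1. *Assume that a direct mechanism on $\mathcal G^I$ is Bayesian incentive compatible under $\mathbb P$, is ex-post individually rational in every scenario and earns $S(\mathbb P)-\delta$. Then, its allocation rule $\boldsymbol a$ satisfies $\Lambda(\boldsymbol a,\mathbb P)\le\delta$, and (2) holds with $\delta$ in place of the leakage.*

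*Proof.* By ex-post individual rationality, reporting $f(v_i)$ gives bidder $i$ at least $(v_i-f(v_i))a_i(f(v_i),\boldsymbol v_{-i})$. His expected utility under truthful bidding is thus at least $r_i$. The claim follows because revenue equals welfare minus the bidders' utilities. □

For fixed $I$, the choice $\epsilon=(\delta\log^2n)^{1/4}$ results in a loss of $O(\epsilon)$ whenever the two highest values are $\epsilon$-close with probability $O(\epsilon)$.

### 3.1. The Forecast-and-Option Auction

We now describe the mechanism of Theorem 1. Set
$$\alpha=\frac\epsilon I,\qquad\theta=\frac{\alpha}{6I\log n},\qquad\kappa=\frac{\alpha\theta}6,\qquad\phi=\frac{\theta\kappa}2,\qquad K=\lceil1/\phi\rceil.$$
Note that $\theta\le\alpha/8$ and $\kappa\le\alpha/4$. Fix a bidder $i$, and call a vector $\boldsymbol s\in\mathcal G^{I-1}$ of values reported by his rivals a *state*. A rival who exits is treated as reporting $0$. The *accepted reports* in state $\boldsymbol s$ are
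$$\mathcal A(\boldsymbol s)=\{w\in\mathcal G:\ a_i(w,\boldsymbol s)\ge\tfrac12,\ w\ge\max\nolimits_js_j+\epsilon\}.$$

Apart from the exit message, the bidder can send triples $(w,\pi,\boldsymbol t)$. Such a triple consists of a *report* $w\in\mathcal G$, a *forecast* $\pi$ and a list of *options* $\boldsymbol t\in\mathcal G^K$. The forecast belongs to the compact set $\Pi$ of distributions on the states with $\pi(\boldsymbol s)\ge n^{-(I+1)}$ for all $\boldsymbol s$. The options entitle the bidder to the price
$$p_{\boldsymbol t}(\boldsymbol s)=\min\{t_k-\theta+(k-1)\phi:\ 1\le k\le K,\ t_k\in\mathcal A(\boldsymbol s)\},$$
where $\min\emptyset=\infty$. With each triple we associate
$$\begin{aligned}\mathcal D&=\{\boldsymbol s:\ w\in\mathcal A(\boldsymbol s),\ w\le p_{\boldsymbol t}(\boldsymbol s)\},&\rho&=\pi(\mathcal D)\,1[\pi(\mathcal D)\le\kappa],\\ x(\boldsymbol s)&=1[w>p_{\boldsymbol t}(\boldsymbol s)]+1[\boldsymbol s\in\mathcal D],\qquad&y(\boldsymbol s)&=(w-p_{\boldsymbol t}(\boldsymbol s))^++\theta\log\big(n^{I+1}\pi(\boldsymbol s)\big).\end{aligned}$$
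Thus, $x(\boldsymbol s)=1$ if an option is exercised or the report is accepted, and $\mathcal D$ contains the states in which only the latter happens. The last term of $y$ is the logarithmic score of Good (1952), scaled to lie in $[0,\alpha/4]$. The allocation and the payment of the bidder are
$$q_i=(1-2\epsilon)(x(\boldsymbol s)-\rho)+\alpha(1+w),\qquad m_i=wq_i-(1-2\epsilon)y(\boldsymbol s)-\frac\alpha2(1+w)^2.\tag{3}$$
The terms involving $\alpha$ amount to a small random price offer in the manner of Becker et al. (1964).

To make the mechanism finite, we restrict the forecasts to a finite set $\Pi_0\subseteq\Pi$ such that every $\pi\in\Pi$ has a neighbor $\pi_0\in\Pi_0$ with
$$\theta\,|\log\pi_0(\boldsymbol s)-\log\pi(\boldsymbol s)|\le\frac{\alpha}{12n^2}\qquad\forall\boldsymbol s.\tag{4}$$

The idea behind the construction is as follows. A bidder who correctly guesses the state can profit from underreporting. We therefore let him keep this profit while telling the truth, by placing the intended lie on his list of options. If lies are seldom accepted, a short list costs the seller little. The difficulty is that a bidder with a full list can contemplate yet another lie, so the list seems to grow without bound.

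The forecast resolves this. If it gives a small lie little chance of being accepted, then the gain from the lie is reproduced by tilting the forecast, and no option is needed. The correction $\rho$ cancels the first-order cost of the tilt. If it gives the lie a substantial chance, then the lie becomes a new option. This frees enough probability mass to compensate the bidder for raising the prices of all older options by $\phi$, so that options expire after $K$ such steps. For a large lie, the random price offer provides the compensation.

### 3.2. Limits of the Guarantee

Small leakage is also necessary for almost full extraction.

PROPOSITION 1. *For every distribution $\mathbb P$ on $\mathcal G^I$, we have $z^{\rm U}(\{\mathbb P\})\le S(\mathbb P)-\frac1{I+1}\min_{\boldsymbol a}\Lambda(\boldsymbol a,\mathbb P)$.*

*Proof.* Consider a finite mechanism with guarantee $S(\mathbb P)-\delta$. Select undominated strategies $\boldsymbol\beta$ that send safe messages, and set $\boldsymbol a=\boldsymbol q\circ\boldsymbol\beta$ on $\mathcal G^I$. All utilities are non-negative, whence $\ell\le\delta$.

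Next, fix $i$ and $f$. Let bidder $i$ with value $v_i\in\mathcal G$ send instead an undominated message that covers $\beta_i(f(v_i))$ at $v_i$. His utility is then at least $(v_i-f(v_i))a_i(f(v_i),\boldsymbol v_{-i})$, and the other utilities remain non-negative. Hence, $r_i\le\delta$, and $\Lambda(\boldsymbol a,\mathbb P)\le(I+1)\delta$. □

The next example shows that Theorem 1 becomes false if the probability of a near-tie is removed from (2).

EXAMPLE 1. Let $I=2$, let $n$ be a multiple of $3$, and set $c=\frac13$ and $c^-=c-\frac1n$. Let $\mathbb P$ be uniform on $(c^-,c)$, $(c,c^-)$, $(c^-,2c)$ and $(2c,c^-)$. Allocate the good to the lower bidder in the first two scenarios, to the higher bidder in the last two, and to nobody elsewhere. This rule has leakage $\frac1{2n}$, so the last two terms of (2) tend to zero for $\epsilon=n^{-1/4}$. Nevertheless, every finite mechanism with property (i) has a guarantee of at most $S(\mathbb P)-\frac1{24}$.

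To see this, start from a message in $\mathcal U_1(c^-)$, pass to a message in $\mathcal U_1(c)$ that covers it at $c$, then to one in $\mathcal U_1(c^-)$ that covers the latter at $c^-$, and so on until a cycle closes. Sum the covering inequalities along the cycle. The payments cancel, and we find that against every message of bidder 2, the average allocation of the $c^-$-messages is at most that of the $c$-messages.

Construct such a cycle for bidder 2 as well. When both bidders draw uniformly from their $c$-messages, one of them, say bidder 1, receives at most $\frac12$ on average. Hence, there are $b_1\in\mathcal U_1(c^-)$ and $b_2\in\mathcal U_2(c)$ with $q_1(\boldsymbol b)\le\frac12$. These messages are safe, so they yield a revenue of at most $c/2+cq_2(\boldsymbol b)$ in scenario $(c^-,c)$.

Let bidder 2 with value $2c$ send an undominated message that covers $b_2$. His utility in scenario $(c^-,2c)$ is at least $cq_2(\boldsymbol b)$, and the revenue there is at most $2c-cq_2(\boldsymbol b)$. The expected loss is thus at least $\frac14\cdot\frac c2=\frac1{24}$.

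## 4. Mechanism Design under Contamination

For a nominal distribution $\hat{\mathbb P}$ on $\mathcal G^I$ and $\gamma\in(0,1)$, the *contamination ambiguity set* $\mathcal C(\hat{\mathbb P},\gamma)$ consists of all mixtures $(1-\gamma)\hat{\mathbb P}+\gamma\mathbb Q$, where $\mathbb Q$ is any distribution on $[0,1]^I$. Equivalently, each atom $\boldsymbol v$ of $\hat{\mathbb P}$ must have probability at least $(1-\gamma)\hat{\mathbb P}(\{\boldsymbol v\})$. This is a moment ambiguity set of the form (5) in Koçyiğit et al. (2020), whose moment functions are indicators and for which $\hat{\mathbb P}$ is a Slater point.

Knightian feasibility again reduces to ex-post feasibility, as in Lopomo et al. (2014) and in Proposition 8 of Koçyiğit et al. (2020). We include a proof because our moment functions are discontinuous.

PROPOSITION 2. *We have $z^{\rm K}(\mathcal C(\hat{\mathbb P},\gamma))=(1-\gamma)\,z^{\rm E}(\hat{\mathbb P})$.*

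*Proof.* Fix a Knightian feasible mechanism and a bidder $i$. The function $V(t,\boldsymbol s)=\sup_wu_i(w;t,\boldsymbol s)$, where $\boldsymbol s\in[0,1]^{I-1}$, is 1-Lipschitz in $t$. For $t\notin\mathcal G$, the choice $\mathbb Q=\delta_{(t,\boldsymbol s)}$ shows that $u_i(t;t,\boldsymbol s)=V(t,\boldsymbol s)\ge0$. By continuity, $V\ge0$ everywhere.

For $v\in\mathcal G$, take $\mathbb Q=\delta_{(v,\boldsymbol s)}$. A bidder with value $v$ who reports $t\notin\mathcal G$ obtains at least $V(v,\cdot)-2|t-v|$. Letting $t\to v$, we find that $u_i(v;v,\tilde{\boldsymbol v}_{-i})-V(v,\tilde{\boldsymbol v}_{-i})$ has non-negative expectation given $\tilde v_i=v$. This difference is non-positive, and so it vanishes at the atom $\boldsymbol s$. The mechanism is thus ex-post feasible.

The choice $\mathbb Q=\delta_{\boldsymbol0}$ now gives the upper bound. The lower bound holds because normalized payments are non-negative. □

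We next show that small leakage is typical of distributions with sparse supports. Let $\mathbb P^\circ$ be a distribution on $[0,1]^I$, and let $\omega$ be the distribution obtained by rounding all values down to $\mathcal G$. Retain each point of $\mathcal G^I$ independently with probability $n^{-1/5}$. The *thinning* $\hat{\mathbb P}_n$ is $\omega$ conditioned on the retained set (or $\omega$ itself if this set has no mass). The seller knows the realized $\hat{\mathbb P}_n$.

THEOREM 2. *Assume that $\mathbb P^\circ$ has a bounded density, and fix $\gamma\in(0,1)$ and $\eta>0$. With probability tending to $1$ as $n\to\infty$, the ambiguity set $\mathcal P=\mathcal C(\hat{\mathbb P}_n,\gamma)$ satisfies*
$$z^{\rm K}(\mathcal P)\le(1-\gamma)\big(z^{\rm E}(\mathbb P^\circ)+\eta\big)\qquad\text{and}\qquad z^{\rm U}(\mathcal P)\ge(1-\gamma)\big(S(\mathbb P^\circ)-\eta\big).$$

Thinning hardly helps a Knightian seller, because many values of a bidder remain possible given those of his rivals. Yet a bidder who does not see his rivals' values can hardly ever name a second such value. For two independent uniform bidders and small $\gamma$, the Knightian optimum stays below approximately $\frac5{12}$, the revenue of Myerson's auction, whereas the forecast-and-option auction guarantees approximately the full surplus $\frac23$.

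We can now determine the largest possible gap. Set $\psi(z)=z(1+\log(1/z))$ and $\psi(0)=0$.

THEOREM 3. *Let $I\ge2$.*

*(i) Every ambiguity set on $[0,1]^I$ satisfies $z^{\rm U}(\mathcal P)\le\psi(z^{\rm K}(\mathcal P))$.*

*(ii) For all $z,\gamma\in(0,1)$ and $\eta>0$, there is a contamination ambiguity set $\mathcal P=\mathcal C(\hat{\mathbb P},\gamma)$ with*
$$z^{\rm K}(\mathcal P)\le(1-\gamma)(z+\eta)\qquad\text{and}\qquad z^{\rm U}(\mathcal P)\ge(1-\gamma)(\psi(z)-\eta).$$

Letting $\gamma$ and $\eta$ tend to zero shows that (i) is tight at every $z\in(0,1)$. Moreover, the ratio $z^{\rm U}/z^{\rm K}$ is unbounded at every fixed level $\gamma$ of contamination. Assertion (i) follows from a known random reserve argument (Carrasco et al. 2018, Bachrach et al. 2026), and the contribution is assertion (ii).

*Proof.* As for (i), fix $r\in(0,1)$ and run a second price auction whose reserve has density $1/(t\log(1/r))$ on $[r,1]$. It is ex-post feasible and earns at least $(v_{(1)}-r)/\log(1/r)$ in scenario $\boldsymbol v$. Thus, $z^{\rm U}\le z^{\rm S}\le r+z^{\rm K}\log(1/r)$. Now let $r$ tend to $z^{\rm K}$.

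As for (ii), let $\tilde x\in[z,1]$ satisfy $\Pr(\tilde x\ge t)=z/t$ for $t\in[z,1]$, so that its mean is $\psi(z)$. Let $\tilde e_1,\dots,\tilde e_I$ be uniform on $[0,1]$, with all variables independent. For $\sigma\in(0,1)$, define $\mathbb P^\circ$ through $\tilde v_1=(1-\sigma)\tilde x+\sigma\tilde e_1$ and $\tilde v_j=\sigma\tilde e_j$ for $j\ge2$. Its density is at most $\sigma^{-I}$, and $S(\mathbb P^\circ)\ge\psi(z)-\sigma$.

By (1) and independence, the expected payment of bidder 1 in an ex-post feasible mechanism is at most $\sup_tt\,\mathbb P^\circ(\tilde v_1\ge t)\le z+\sigma$. The other bidders together pay at most $\sigma$. Hence, $z^{\rm E}(\mathbb P^\circ)\le z+2\sigma$. The claim follows by choosing $\sigma\le\eta/4$ and applying Theorem 2 with $\eta/2$. □

Theorem 3 is consistent with the revelation principle of Koçyiğit et al. (2020). That principle implies that a mechanism whose guarantee exceeds $z^{\rm K}$ has no Knightian Nash equilibrium in undominated strategies. Indeed, the seller cannot predict the forecasts and options that the bidders submit, although she can predict their reports.

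## 5. Mechanism Design under Continuous Moment Information

We finally consider ambiguity sets of the form
$$\mathcal P=\{\mathbb P\text{ on }[0,1]^I:\ \mathbb E_{\mathbb P}[\boldsymbol h(\tilde{\boldsymbol v})]\ge\boldsymbol\mu\},\tag{5}$$
where $\boldsymbol h:[0,1]^I\to\mathbb R^J$. Let $\mathcal W^i$ be the set of scenarios in which $i$ is the highest bidder, with ties broken lexicographically. A *highest-bidder-lottery* is an ex-post feasible mechanism with $q_i=0$ outside $\mathcal W^i$.

THEOREM 4. *Assume that $\boldsymbol h$ is continuous and that some distribution satisfies all inequalities in (5) strictly. Then, for every finite mechanism, there is a highest-bidder-lottery whose worst-case expected revenue is at least half of the mechanism's guarantee. In particular, $z^{\rm U}(\mathcal P)\le2z^{\rm K}(\mathcal P)$.*

With continuous moment functions, nature can perturb the values slightly so that a bidder's own value reveals the entire scenario. The highest bidder may then respond optimally to his rivals' messages, and the lookahead argument of Ronen (2001) applies. For Markov ambiguity sets, where $\boldsymbol h(\boldsymbol v)=\boldsymbol v$ and all mean bounds equal some $\mu\in(0,1)$, the optimal highest-bidder-lottery of Koçyiğit et al. (2020) therefore retains its approximation factor of 2 against all finite mechanisms.

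## 6. Conclusion

Knightian incentive compatibility suffices to protect a seller against unknown attitudes towards ambiguity, but it is not necessary. Under contamination ambiguity, it can cost her all but an arbitrarily small fraction of the revenue that is available in undominated strategies. Under continuous moment constraints with a Slater point, it costs her at most half.

We do not know whether the factor 2 between $z^{\rm U}$ and $z^{\rm K}$ in Theorem 4 is tight, or whether the dependence on $\log n$ in Theorem 1 can be removed. Our message sets are also exponentially large, and it would be useful to know how small they can be made.

## Appendix. Proofs

The proof of Theorem 1 rests on the following lemma. Its update of the forecast, an exponential tilt followed by mixing with the uniform distribution, is borrowed from the fixed-share algorithm of Herbster and Warmuth (1998).

LEMMA 1. *Let $(w,\pi,\boldsymbol t)\in\mathcal G\times\Pi\times\mathcal G^K$, let $v\in\mathcal G\setminus\{w\}$, and set $\Delta=v-w$. There is a triple $(v,\pi',\boldsymbol t')\in\mathcal G\times\Pi\times\mathcal G^K$ whose associated function $y'$ satisfies*
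$$y'(\boldsymbol s)\ge y(\boldsymbol s)+\Delta(x(\boldsymbol s)-\rho)-\frac\alpha3\Delta^2\qquad\forall\boldsymbol s.$$

*Proof.* We first construct $\boldsymbol t'$ and a strictly positive distribution $\pi^\circ$, possibly outside $\Pi$, such that the function $y^\circ$ associated with $(v,\pi^\circ,\boldsymbol t')$ satisfies
$$y^\circ(\boldsymbol s)\ge y(\boldsymbol s)+\Delta(x(\boldsymbol s)-\rho)-\frac\alpha6\Delta^2\qquad\forall\boldsymbol s.\tag{6}$$
We will use that, by convexity,
$$(v-p_{\boldsymbol t}(\boldsymbol s))^+\ge(w-p_{\boldsymbol t}(\boldsymbol s))^++\Delta\,1[w>p_{\boldsymbol t}(\boldsymbol s)].\tag{7}$$

*Case 1 ($\pi(\mathcal D)\le\kappa$ and $\Delta\le\theta$):* Here, $\rho=\pi(\mathcal D)$. Set $\boldsymbol t'=\boldsymbol t$ and $\pi^\circ(\boldsymbol s)=\pi(\boldsymbol s)e^{\Delta1[\boldsymbol s\in\mathcal D]/\theta}/Z$, where $Z=1+\rho(e^{\Delta/\theta}-1)$. The score changes by $\Delta1[\boldsymbol s\in\mathcal D]-\theta\log Z$. As $e^u\le1+u+u^2$ for all $u\le1$, we have
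$$\theta\log Z\le\theta\rho(e^{\Delta/\theta}-1)\le\rho\Delta+\frac\kappa\theta\Delta^2=\rho\Delta+\frac\alpha6\Delta^2.$$
Together with (7), this yields (6).

*Case 2 ($\pi(\mathcal D)>\kappa$ or $\Delta>\theta$):* Set $\boldsymbol t'=(w,t_1,\dots,t_{K-1})$ and $\pi^\circ(\boldsymbol s)=\pi(\boldsymbol s)e^{-1[\boldsymbol s\in\mathcal D]}/Z$, where $Z=1-(1-e^{-1})\pi(\mathcal D)$. Since $-\log Z\ge\pi(\mathcal D)/2$, the score changes by at least $-\theta\,1[\boldsymbol s\in\mathcal D]+\theta\pi(\mathcal D)/2$.

If $\boldsymbol s\in\mathcal D$, then $(w-p_{\boldsymbol t}(\boldsymbol s))^+=0$, $x(\boldsymbol s)=1$ and $p_{\boldsymbol t'}(\boldsymbol s)\le w-\theta$. The option term of $y$ thus changes by at least $\Delta+\theta$.

If $\boldsymbol s\notin\mathcal D$, we use that $(v-p_{\boldsymbol t'}(\boldsymbol s))^+\ge(v-p_{\boldsymbol t}(\boldsymbol s))^+-\phi$. Indeed, if the minimum defining $p_{\boldsymbol t}(\boldsymbol s)$ is attained at some $k<K$, then $p_{\boldsymbol t'}(\boldsymbol s)\le p_{\boldsymbol t}(\boldsymbol s)+\phi$. Otherwise, $p_{\boldsymbol t}(\boldsymbol s)\ge(K-1)\phi\ge1-\phi$ because accepted reports exceed $\theta$, and the right-hand side is non-positive. By (7), the option term thus changes by at least $\Delta x(\boldsymbol s)-\phi$.

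In every state, we therefore have
$$y^\circ(\boldsymbol s)\ge y(\boldsymbol s)+\Delta x(\boldsymbol s)-\phi+\theta\pi(\mathcal D)/2.$$
If $\pi(\mathcal D)>\kappa$, then $\rho=0$ and $\theta\pi(\mathcal D)/2\ge\phi$. Otherwise, $\Delta>\theta$, which implies $\rho\Delta\ge0$ and $\phi=\alpha\theta^2/12\le\alpha\Delta^2/6$. Either way, (6) holds.

Finally, set $\pi'(\boldsymbol s)=(1-n^{-2})\pi^\circ(\boldsymbol s)+n^{-(I+1)}$. As there are $n^{I-1}$ states, $\pi'\in\Pi$. Passing from $\pi^\circ$ to $\pi'$ lowers the score by at most
$$-\theta\log(1-n^{-2})\le\frac{4\theta}{3n^2}\le\frac\alpha6\Delta^2,$$
where we use $n\ge2$, $\theta\le\alpha/8$ and $|\Delta|\ge1/n$. □

*Proof of Theorem 1.* We verify the claims for the mechanism of Section 3.1.

*Step 1 (feasibility):* We have $q_i\ge\alpha-\kappa\ge0$. If $x(\boldsymbol s)=1$, then $w\ge\max_js_j+\epsilon-\theta>\max_js_j$, which can hold for at most one bidder. Hence, $\sum_iq_i\le1-2\epsilon+2I\alpha=1$.

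*Step 2 (dominance):* The outcome of a bidder depends on his rivals' messages only through the state. Set $Y(\boldsymbol s)=(1-2\epsilon)y(\boldsymbol s)+\frac\alpha2(1+w)^2$. By (3), a bidder with value $v\in\mathcal G$ who sends $(w,\pi,\boldsymbol t)$ obtains the utility $Y(\boldsymbol s)+\Delta q_i$, where $\Delta=v-w$. If $w\ne v$, then the triple of Lemma 1 would give him the utility $Y'(\boldsymbol s)$, and
$$Y'(\boldsymbol s)-Y(\boldsymbol s)-\Delta q_i=(1-2\epsilon)\big[y'(\boldsymbol s)-y(\boldsymbol s)-\Delta(x(\boldsymbol s)-\rho)\big]+\frac\alpha2\Delta^2\ \ge\ \frac{\alpha}{6n^2}.$$
The function $Y'$ depends on the forecast only through the score. By (4), replacing $\pi'$ with its neighbor in $\Pi_0$ thus preserves half of this margin. Every message with $w\neq v$ is therefore strictly dominated.

A message with $w=v$ yields the utility $Y\ge\alpha/2$. It is thus safe, and it strictly dominates the exit message. This proves (i).

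*Step 3 (payments):* As $\rho$ and the score are both at most $\alpha/4$, equation (3) implies
$$m_i=(1-2\epsilon)\big[wx(\boldsymbol s)-w\rho-y(\boldsymbol s)\big]-\frac\alpha2(1-w^2)\ \ge\ (1-2\epsilon)\big[wx(\boldsymbol s)-(w-p_{\boldsymbol t}(\boldsymbol s))^+\big]-\alpha.\tag{8}$$
The last bracket equals $x(\boldsymbol s)\min\{w,p_{\boldsymbol t}(\boldsymbol s)\}$, which lies in $[0,x(\boldsymbol s)]$. Summing over the bidders proves (ii).

*Step 4 (revenue):* Fix $\mathbb P$ and strategies that avoid strictly dominated messages. By Step 2, each bidder $i$ reports $v_i$, and his options $t_{i,1}(v_i),\dots,t_{i,K}(v_i)$ are functions of $v_i$. Write $x_i$ and $p_i$ for the resulting values of $x$ and $p_{\boldsymbol t}$ in state $\boldsymbol v_{-i}$. The last brackets in (8) sum to at most $1$ across bidders, so the revenue is at least
$$\sum_iv_ix_i-\sum_i(v_i-p_i)^+-3\epsilon.\tag{9}$$

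Suppose that $v_{(1)}-v_{(2)}\ge\epsilon$, and let $i$ be the highest bidder. If $a_i(\boldsymbol v)\ge\frac12$, then his report is accepted, and the first sum in (9) equals $v_{(1)}$. If $a_i(\boldsymbol v)<\frac12$, then $\boldsymbol a$ loses welfare of at least $\epsilon/2$, which happens with probability at most $2\ell/\epsilon$. The expectation of the first sum is thus at least $S(\mathbb P)-\mathbb P(\tilde v_{(1)}-\tilde v_{(2)}<\epsilon)-2\ell/\epsilon$.

As for the second sum, every accepted report has $a_i\ge\frac12$, whence
$$(v_i-p_i)^+\le\theta+2\sum_{k=1}^K\big(v_i-t_{i,k}(v_i)\big)^+\,a_i\big(t_{i,k}(v_i),\boldsymbol v_{-i}\big).$$
The right-hand side has expectation at most $\theta+2Kr_i$. Since $I\theta\le\epsilon$ and $K\ge1/\epsilon$, the expected revenue is at least
$$S(\mathbb P)-\mathbb P(\tilde v_{(1)}-\tilde v_{(2)}<\epsilon)-4\epsilon-2K\Lambda(\boldsymbol a,\mathbb P).$$
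Finally, $1/\phi=432\,I^5\log^2n/\epsilon^3$, and thus $2K\le900\,I^5\log^2n/\epsilon^3$. This proves (iii). □

*Proof of Theorem 2.* Let $B$ bound the density of $\mathbb P^\circ$, and set $\tau=n^{-1/5}$. Let $\xi(\boldsymbol v)\in\{0,1\}$ indicate whether $\boldsymbol v$ is retained. The weights $\nu(\boldsymbol v)=\omega(\boldsymbol v)\xi(\boldsymbol v)/\tau$ are independent, lie in $[0,B/(\tau n^I)]$ and have means $\omega(\boldsymbol v)$. Below, $(w,\boldsymbol s)$ denotes the scenario with $v_i=w$ and $\boldsymbol v_{-i}=\boldsymbol s$.

*Step 1 (concentration):* Consider, for all bidders $i$, the inequalities
$$\Big|\sum_{w\ge t}\big(\nu(w,\boldsymbol s)-\omega(w,\boldsymbol s)\big)\Big|\le\frac{\tau}{n^{I-1}}\qquad\forall t\in\mathcal G,\ \boldsymbol s\in\mathcal G^{I-1},\tag{10}$$
$$\sum_{\boldsymbol s}\nu(v,\boldsymbol s)\,\xi(w,\boldsymbol s)\le\frac{(B+1)\tau}n\qquad\forall v,w\in\mathcal G,\ v\ne w.\tag{11}$$
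By Hoeffding (1963), a sum of $M$ independent variables in $[0,L]$ deviates from its mean by more than $d$ with probability at most $2\exp(-2d^2/(ML^2))$. The sum in (10) has at most $n$ terms. The sum in (11) has $n^{I-1}$ independent terms and a mean of at most $B\tau/n$. Each inequality thus fails with probability at most $2\exp(-2\tau^4n/B^2)=2\exp(-2n^{1/5}/B^2)$. There are polynomially many inequalities, so all of them hold with probability tending to $1$. We assume from now on that they do.

By (10) with $t=0$, the total mass of $\nu$ lies in $[1-\tau,1+\tau]$, and $\hat{\mathbb P}_n$ is the normalization of $\nu$. Let $F:\mathcal G^I\to[0,1]$ be non-decreasing in some coordinate $i$. For each $\boldsymbol s$, the function $F(\cdot,\boldsymbol s)$ is a non-negative combination of the indicators $1[\,\cdot\ge t]$ with total weight at most $1$. Summing (10) over $\boldsymbol s$ and normalizing, we obtain
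$$\big|\mathbb E_{\hat{\mathbb P}_n}[F]-\mathbb E_\omega[F]\big|\le2\tau.\tag{12}$$

*Step 2 (the Knightian optimum):* Applying (12) to each payment of a normalized mechanism shows that $z^{\rm E}(\hat{\mathbb P}_n)\le z^{\rm E}(\omega)+2I\tau$.

Moreover, $z^{\rm E}(\omega)\le z^{\rm E}(\mathbb P^\circ)$. To see this, let $(\boldsymbol q,\boldsymbol m)$ be normalized, and let $\lfloor\cdot\rfloor$ denote rounding down to $\mathcal G$. The allocation rule $\boldsymbol v\mapsto\boldsymbol q(\lfloor\boldsymbol v\rfloor)$ is monotone, and its normalized payments are
$$q_i(\lfloor\boldsymbol v\rfloor)\lfloor v_i\rfloor-\int_0^{\lfloor v_i\rfloor}q_i(\lfloor t\rfloor,\lfloor\boldsymbol v_{-i}\rfloor)\,\mathrm dt\ \ge\ m_i(\lfloor\boldsymbol v\rfloor).$$
The first claim now follows from Proposition 2.

*Step 3 (the guarantee):* Let $\boldsymbol a$ allocate the good to a highest bidder in each retained scenario and to nobody elsewhere. Then, $\ell=0$ under $\hat{\mathbb P}_n$. Summing (11) with $w=f(v)$ over all $v$ with $f(v)\ne v$ gives $r_i\le(B+1)\tau/(1-\tau)$. Hence, $\Lambda(\boldsymbol a,\hat{\mathbb P}_n)=O(\tau)$.

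Set $\epsilon=\tau^{1/4}$. By (12), we have $S(\hat{\mathbb P}_n)\ge S(\mathbb P^\circ)-1/n-2\tau$. The indicator of $|v_i-v_j|<\epsilon$ is a difference of two indicators that are non-decreasing in $v_i$, and so (12) also yields
$$\hat{\mathbb P}_n(\tilde v_{(1)}-\tilde v_{(2)}<\epsilon)\le I^2\big(B(2\epsilon+1/n)+4\tau\big).$$
By Theorem 1(iii), the forecast-and-option auction thus earns at least $S(\mathbb P^\circ)-O(\tau^{1/4}\log^2n)$ under $\hat{\mathbb P}_n$ for all undominated strategies. By Theorem 1(ii), it earns at least $-\epsilon$ under every contaminating distribution $\mathbb Q$. The second claim follows for all large $n$. □

*Proof of Theorem 4.* Fix a finite mechanism with guarantee $g$. Set $d(t)=1$ for $t<1$ and $d(1)=-1$. For each $t\in[0,1]$, the covering relation at the value $t+\zeta d(t)$ is the same for all sufficiently small $\zeta>0$. Let $\mathcal U_i^+(t)$ be the corresponding set of undominated messages. Letting $\zeta\downarrow0$ shows that every message is covered at $t$ by a member of $\mathcal U_i^+(t)$.

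We can thus select messages $\beta_i(t)\in\mathcal U_i^+(t)$ that are safe at $t$. Likewise, we can select $\beta_i^\star(\boldsymbol v)\in\mathcal U_i^+(v_i)$ that maximizes $u_i(\,\cdot\,;v_i,\boldsymbol\beta_{-i}(\boldsymbol v_{-i}))$ over all of $\mathcal B_i$. For $\boldsymbol v\in\mathcal W^i$, set $\boldsymbol b(\boldsymbol v)=(\beta_i^\star(\boldsymbol v),\boldsymbol\beta_{-i}(\boldsymbol v_{-i}))$ and $R(\boldsymbol v)=\sum_jm_j(\boldsymbol b(\boldsymbol v))$.

*Step 1:* We show that $\mathbb E_{\mathbb P}[R]\ge g$ for all $\mathbb P\in\mathcal P$. Since $R$ is bounded and $\mathbb P$ can be mixed with an arbitrarily small amount of the Slater point, we may assume that $\mathbb E_{\mathbb P}[\boldsymbol h]>\boldsymbol\mu$. By the Richter–Rogosinski theorem, the expectations of finitely many integrable functions can be matched by a finitely supported distribution (see Shapiro et al. 2014). We may thus also assume that $\mathbb P$ is supported on finitely many atoms $\boldsymbol v^1,\dots,\boldsymbol v^L$.

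Move the $i$-th coordinate of the $l$-th atom to $v_i^l+l\zeta d(v_i^l)$, for all $i$ and $l$. For small $\zeta>0$, the perturbed distribution belongs to $\mathcal P$ because $\boldsymbol h$ is continuous. Moreover, no two perturbed atoms agree in any coordinate, and $b_i(\boldsymbol v^l)$ is undominated at the perturbed value of bidder $i$. There are therefore undominated strategies that send $\boldsymbol b(\boldsymbol v^l)$ at the $l$-th perturbed atom for every $l$. Their expected revenue under the perturbed distribution equals $\mathbb E_{\mathbb P}[R]$, which is hence at least $g$.

*Step 2:* Let $\hat q_i(\boldsymbol v)$ and $\hat m_i(\boldsymbol v)$ be the allocation and the payment of bidder $i$ at the message profile $(\beta_i^\star(\boldsymbol v),\boldsymbol\beta_{-i}(\boldsymbol v_{-i}))$. For fixed $\boldsymbol v_{-i}$, he chooses optimally from a fixed menu that includes exit. Thus, $\hat q_i$ is non-decreasing in $v_i$, and (1) holds for $(\hat q_i,\hat m_i)$.

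Define $\bar q_i=(1+\hat q_i)/2$ on $\mathcal W^i$ and $\bar q_i=0$ elsewhere. With normalized payments $\bar{\boldsymbol m}$, this is a highest-bidder-lottery. For $\boldsymbol v\in\mathcal W^i$, its revenue is
$$\bar m_i(\boldsymbol v)=\frac12v_{(2)}+\frac12\Big(\hat q_i(\boldsymbol v)v_i-\int_{v_{(2)}}^{v_i}\hat q_i(t,\boldsymbol v_{-i})\,\mathrm dt\Big)\ \ge\ \frac{v_{(2)}+\hat m_i(\boldsymbol v)}2\ \ge\ \frac{R(\boldsymbol v)}2.$$
The last inequality holds because the rivals of bidder $i$ send safe messages and thus pay at most $v_{(2)}$ in total. By Step 1, this lottery earns at least $g/2$ under every $\mathbb P\in\mathcal P$. □
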